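\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\Hk}{\mathcal H_k}
\newcommand{\En}{\mathcal E}
\newcommand{\Mx}{\mathcal M}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Op}{Op}

\title{Gaussian Process Regression and Classification under Hard and Soft Constraints with Uniform Learning Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The constrained Gaussian process (CGP) of Liu (2019) reweights a Gaussian process in favour of functions that satisfy given bounds. Its concentration theorem assumes a feasible truth and gives contraction in an averaged distance. For Mat\'ern and Sobolev kernels we prove contraction in the supremum norm with no feasibility assumption. The result is uniform over log-concave constraint factors, from probit factors of any sharpness to exact conditioning, and identifies the limit explicitly. Under exact conditioning, a suitably scaled prior attains the minimax rate $(\log n/n)^{\beta/(2\beta+d)}$, also where the truth lies on the boundary of the constraint. For soft constraints we give a necessary and sufficient condition for this rate. In particular, unit-scale probit non-negativity constraints at the inputs are inconsistent, and we find the exact order of sharpness that restores the minimax rate.
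\end{abstract}

\section{The Idea}

A system of constraints $Ag(z)+b\ge0$, with $A$ and $b$ column vectors, asks that the values of $g$ lie in an interval. Non-negativity and boundedness are the standard cases. Given inputs $z_1,\dots,z_n$ in $T=[0,1]^d$, the CGP of Liu (2019) encodes this by multiplying a Gaussian process law by the factor $\prod_j\Phi(A_jg(z_i)+b_j)$ at each input. We study the more general prior
\begin{equation}\label{eq:prior}
\Pi(dg)\ \propto\ \prod_{i=1}^n f(g(z_i))\cdot 1\{g(S)\subset\bar I\}\cdot GP(dg\mid 0,\tau_n^2k).
\end{equation}
Here $f:\R\to[0,1]$ is log-concave and upper semicontinuous, and $I=\{f>0\}$. The set $S\subset T$ is arbitrary and may be empty. Taking $f$ to be the indicator of a closed interval and $S=T$ gives exact conditioning. Both $f$ and $S$ may depend on $n$. We write $V=-\log f$.

Our analysis uses neither tests nor small ball probabilities. By log-concavity, a posterior draw $g$ stays uniformly close to the posterior mean $\bar g$, so the task is to locate $\bar g$. For a comparison function $h$ and a weight $0\le\Omega\le1$,
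\begin{equation}\label{eq:convex}
g-\Omega(\bar g-h)=(1-\Omega)\,g+\Omega\,(h+g-\bar g).
\end{equation}
The left side translates every draw by the same function, so the Cameron--Martin formula applies. The right side is a pointwise convex combination, so it respects the constraints if $h$ is slightly inside them. Concentrating $\Omega$ near one point yields a bound on $\bar g$ at that point.

\subsection{Kernel, Design and Rate}

We consider two kinds of kernel of order $r=\alpha+d/2$, $\alpha>0$, on a domain $X\supset T$. Appendix~\ref{app:def} gives the full definition.
\begin{itemize}
\item Stationary kernels on $X=\R^d$ with a regular, polynomially decaying spectrum. These include Mat\'ern kernels of every smoothness $\alpha$.
\item Sobolev kernels of integer order $r$ on $X=T$. For $d=1$ these include half-integer Mat\'ern kernels and integrated Brownian motions with Gaussian initial conditions.
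\end{itemize}
Write $\|g\|_{T'}=\sup_{T'}|g|$. Errors are measured on a compact set $T_0$ for which
\[
T_1=\{x\in X:\dist(x,T_0)\le3c_0\}\subset T
\]
for some fixed $c_0>0$. Thus $T_0$ is any compact subset of the open cube when $X=\R^d$, and we may take $T_0=T$ when $X=T$.

Fix $B\ge1$. We assume the following throughout.
\begin{itemize}
\item[(D)] Every cube $Q\subset T$ with volume $|Q|\ge B\log n/n$ contains between $n|Q|/B$ and $Bn|Q|$ inputs.
\item[(F)] $V$ is finite and $B$-Lipschitz on some interval $[t_0-1/B,\,t_0+1/B]\subset[-B,B]$.
\end{itemize}
For large $B$, condition (D) holds for regular grids, and with probability tending to one for samples from a density bounded above and below. Condition (F) says that the constraint leaves some room. It does not involve the truth.

Define the bandwidth $\ell=\ell_n$ by $\tau_n^{-2}=n\ell^{2r}$, and put
\[
\delta_n=\Big(\frac{\log n}{n\ell^d}\Big)^{1/2},\qquad \epsilon_n(\beta)=\ell^\beta+\delta_n .
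\]
We assume $\ell\to0$ and $\delta_n\to0$. The unscaled prior $\tau_n=1$ has
$\epsilon_n(\beta)=n^{-\beta/(2\alpha+d)}+n^{-\alpha/(2\alpha+d)}\sqrt{\log n}$. The choice
\begin{equation}\label{eq:tuned}
\ell=(\log n/n)^{1/(2\beta+d)}\quad\text{gives}\quad \epsilon_n(\beta)=2\epsilon_n^*,\qquad \epsilon_n^*=(\log n/n)^{\beta/(2\beta+d)},
\end{equation}
which is the minimax supremum norm rate over H\"older balls of order $\beta$ (Stone, 1982).

\section{Regression and Classification}\label{sec:models}

The responses are independent and are generated by a function $g^*$. In regression, $y_i\sim N(g^*(z_i),\sigma^2)$ with $\sigma$ known. In classification, $y_i\sim\text{Bernoulli}(\Phi(g^*(z_i)))$. The respective losses are
\[
L(y,t)=\frac{(y-t)^2}{2\sigma^2},\qquad L(y,t)=-\log\Phi((2y-1)t).
\]
In classification we also require $f=0$ outside $[-B,B]$. The posterior is
\[
\mu(dg)\propto\exp\Big\{-\sum_iL(y_i,g(z_i))\Big\}\,\Pi(dg).
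\]

Its limit solves a scalar problem at each point. Let $R(t^*,t)$ be the expectation of $L(y,t)$ when the true latent value is $t^*$, and define
\[
\pi(t^*)=\arg\min_t\{R(t^*,t)+V(t)\},\qquad g_0=\pi\circ g^*.
\]
For a hard constraint, $\pi(t^*)$ is the point of $I$ nearest to $t^*$, so $g_0$ is the clipped truth.

For regression with the probit non-negativity factor $f(t)=\Phi(t/\nu)$, $0<\nu\le1$, condition (F) holds uniformly in $\nu$. In this case
\begin{equation}\label{eq:probit}
\pi(t)>t\ \text{ for all }t,\qquad \sup_{t\ge0}\{\pi(t)-t\}=\pi(0)\asymp\nu\sqrt{\log(e/\nu)}.
\end{equation}
\begin{proof}
See Appendix~\ref{app:der}.
\end{proof}

\section{Posterior Concentration}

\subsection{Feasibility Condition}

Liu (2019) calls $g^*$ $\epsilon$-feasible if the constraint factor is on average at least as large near $g^*$ as near the zero function. We measure instead how far the constraint displaces the truth.

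\begin{definition}[displacement]
The displacement of $g^*$ on $T'\subset T$ is $\Delta_n(T')=\|g_0-g^*\|_{T'}$.
\end{definition}

For a hard constraint, $\Delta_n(T')$ is the largest violation on $T'$. It is zero for a truth that touches the boundary of the constraint or runs along it. The theorem below makes no assumption on $\Delta_n$.

\subsection{Posterior Concentration for General Constraint Factors}

\begin{theorem}[uniform posterior concentration]\label{thm:main}
Let $0<\beta<r$ and $\|g^*\|_{C^\beta(T)}\le B$. There is a constant $C$ such that, for all large $n$, with probability at least $1-1/n$ the posterior gives mass at least $1-1/n$ to the functions $g$ satisfying
\begin{align}
\|g-g_0\|_{T_0}&\le C\,\epsilon_n(\beta\wedge1),\tag{I}\label{I}\\
\|g-g^*\|_{T_0}&\le C\,\{\epsilon_n(\beta)+\Delta_n(T_1)\}.\tag{II}\label{II}
\end{align}
Suppose further that $g^*$ is constant, or that $\|g_0\|_{C^\beta(T)}\le B$ and $V'$ is $B$-Lipschitz on the $1/B$-neighbourhood of $g_0(T)$. Then \eqref{I} improves to
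\begin{equation}
\|g-g_0\|_{T_0}\le C\,\epsilon_n(\beta).\tag{III}\label{III}
\end{equation}
Neither $C$ nor the threshold for $n$ depends on $f$, $S$ or $g^*$.
\end{theorem}

Bound \eqref{I} describes the posterior for every truth, however badly it violates the constraint. The exponent $\beta\wedge1$ matches the smoothness of $g_0$, since clipping creates corners. Bound \eqref{II} shows that a hard constraint costs only a constant factor on any region around which the truth satisfies it. Violations outside $T_1$ do not affect the rate. Bound \eqref{III} covers smooth factors such as the unit-scale probit.

Because the limit is identified, the theorem also gives lower bounds. Say that the posterior \emph{attains the minimax rate} if $\mu(\|g-g^*\|_{T_0}>C\epsilon_n^*)\to0$ in probability for some $C$.

\begin{corollary}[necessary and sufficient condition]\label{cor:iff}
Choose $\ell$ as in \eqref{eq:tuned}.
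\begin{itemize}
\item[(a)] If $\beta\le1$, the posterior attains the minimax rate at $g^*$ if and only if $\Delta_n(T_0)=O(\epsilon_n^*)$.
\item[(b)] For any $\beta<r$, let $J\subset[-B,B]$ be a compact interval and put $\Delta_n^J=\max_{t\in J}|\pi(t)-t|$. The posterior attains the minimax rate uniformly over $J$-valued truths with $\|g^*\|_{C^\beta(T)}\le B$ if and only if $\Delta_n^J=O(\epsilon_n^*)$. If $\Delta_n^J/\epsilon_n^*\to\infty$, the worst-case error has exact order $\Delta_n^J$.
\end{itemize}
\end{corollary}

\begin{corollary}[probit constraints]\label{cor:probit}
Consider regression with $f(t)=\Phi(t/\nu_n)$, $0<\nu_n\le1$, and $\ell$ as in \eqref{eq:tuned}. The posterior attains the minimax rate uniformly over non-negative truths with $\|g^*\|_{C^\beta(T)}\le B$ if and only if
\[
\nu_n=O\big(\epsilon_n^*/\sqrt{\log n}\,\big).
\]
For $\nu_n=1$ it is inconsistent at every $g^*\in C^\beta(T)$, but the posterior of $g+\sigma^2V'(g)$ attains the minimax rate.
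\end{corollary}

The case $\nu_n=1$ is the regression posterior derived by Liu (2019) for non-negativity. There $g^*\equiv1$ is $\epsilon$-feasible for every $\epsilon\le1/2$. So $\epsilon$-feasibility does not ensure that a CGP inherits the rate of the underlying Gaussian process.

Theorem 1 of Liu (2019) states prior mass, remaining mass and entropy conditions of the kind developed by Ghosal, Ghosh and van der Vaart (2000) and van der Vaart and van Zanten (2008). Such conditions give contraction in Hellinger or $L_2$ distance. Bachoc and Lagnoux (2021) obtain rates in these distances for Gaussian layers conditioned on bounds that the truth satisfies strictly. Zhou et al.\ (2020) show that truncated Gaussian priors can push mass away from the boundary, and \eqref{II} limits this effect for bound constraints. Infeasible truths fall under the theory of Kleijn and van der Vaart (2006). However, where a hard constraint is violated the excess risk is linear in $g-g_0$, so that theory needs prior mass at distance $\epsilon_n^2$ rather than $\epsilon_n$. Bound \eqref{I} avoids this loss.

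Supremum norm rates are known for unconstrained wavelet, spline and conjugate Gaussian priors (Gin\'e and Nickl, 2011; Castillo, 2014; Yoo and Ghosal, 2016; Yang, Bhattacharya and Pati, 2017). One can also project an unconstrained posterior onto the constraint set, as in Lin and Dunson (2014), but the result is not the CGP posterior. We know of no earlier optimal supremum norm rate for a CGP with an active constraint.

The proof borrows two ideas. One is the convex comparison inequality of Harg\'e (2004). The other is to test a variational inequality against a weighted error, which is classical for obstacle problems (Kinderlehrer and Stampacchia, 1980) and in maximum norm estimates for finite elements (Nitsche, 1977). Our contribution is to carry this argument from a minimizer to a posterior distribution.

The method has limits. It needs the kernels above, whereas Liu's theorem is stated for general kernels. It does not cover constraints on derivatives, and the scaling \eqref{eq:tuned} depends on $\beta$.

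\appendix

\section{Derivation}\label{app:der}

Constants $c,C>0$ may change from line to line. They depend only on $d,k,\beta,B,\sigma,T_0$ and $c_0$.

\subsection{Derivation for the Limit Function}

We have $c\le\partial_t^2L\le C$, on $\R$ in regression and on $[-B,B]$ in classification. Hence $R(t^*,\cdot)+V$ is strongly convex and lower semicontinuous. Its unique minimizer satisfies $-\partial_tR(t^*,\pi(t^*))\in\partial V(\pi(t^*))$.

The subdifferential $\partial V$ is monotone and $\partial_{t^*}\partial_tR$ is bounded. Comparing the optimality conditions at two values of $t^*$ therefore shows that $\pi$ is $C$-Lipschitz. Comparing with $t_0$, where $V$ has a subgradient of size at most $B$, gives $|\pi|\le C$ on $[-B,B]$.

Put $\lambda(z)=\partial_tR(g^*(z),g_0(z))$. Since $\partial_tR(t,t)=0$, we obtain on $T$
\begin{gather}
-\lambda(z)\in\partial V(g_0(z)),\qquad |g_0|\le C,\qquad|\lambda|\le C|g_0-g^*|,\label{eq:kkt}\\
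|g_0(z)-g_0(z')|+|\lambda(z)-\lambda(z')|\le C|g^*(z)-g^*(z')|.\label{eq:lip}
\end{gather}
For a hard constraint, $\pi(t^*)$ is the nearest point of $I$ because $R(t^*,\cdot)$ is strictly convex with minimum at $t^*$.

\subsection{Derivation for the Probit Displacement}

Let $\psi=\Phi'/\Phi$, which is positive and decreasing. Then $V'(t)=-\nu^{-1}\psi(t/\nu)$. This is bounded on $[1/2,3/2]$ uniformly in $\nu$, which gives (F) for large $B$. The optimality condition reads
\[
\pi(t)-t=\sigma^2\nu^{-1}\psi(\pi(t)/\nu)>0.
\]
As $\pi$ is increasing, the right side decreases in $t$. The number $x=\pi(0)/\nu$ solves $x/\psi(x)=\sigma^2/\nu^2$. Taking logarithms gives $x\sim2\sqrt{\log(1/\nu)}$ as $\nu\to0$. Since $x$ is positive and continuous in $\nu$, \eqref{eq:probit} follows.

\section{Additional Definitions}\label{app:def}

\subsection{Full Definition of the Kernels}

Let $\Hk$ be the reproducing kernel Hilbert space of $k$, with inner product $\langle\cdot,\cdot\rangle_k$. Write $\Op(q)$ for the Fourier multiplier with symbol $q$.

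\begin{definition}[kernel of order $r$]
For $r>d/2$, we require one of the following.
\begin{itemize}
\item[(K1)] $X=\R^d$ and $\langle u,v\rangle_k=\int(\Op(q)u)\,v$, where $q$ is even, $q(\theta)\asymp(1+|\theta|)^{2r}$, and $|\partial^\gamma q(\theta)|\le C_\gamma(1+|\theta|)^{2r-|\gamma|}$ for every multi-index $\gamma$. The spectral density of $k$ is then proportional to $1/q$.
\item[(K2)] $X=T$, $r$ is an integer, $\Hk=H^r(T)$ with equivalent norms, and
\[
\langle u,v\rangle_k=c\sum_{|\gamma|=r}\int_T\partial^\gamma u\,\partial^\gamma v+\text{lower order terms}.
\]
The lower order terms are constant multiples of $\int_T\partial^\gamma u\,\partial^{\gamma'}v$ with $|\gamma|,|\gamma'|<r$. If $d=1$, multiples of $u^{(i)}(x)v^{(j)}(x)$ with $i,j<r$ and $x\in\{0,1\}$ are also allowed.
\end{itemize}
\end{definition}

The Cameron--Martin inner product of $\Gamma=GP(0,\tau_n^2k)$ is $\langle\cdot,\cdot\rangle_\HH=n\ell^{2r}\langle\cdot,\cdot\rangle_k$.

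\subsection{Local Weights}

Put $p=r+\beta<2r$ and $\omega(w)=(1+|w|^2)^{-\lceil2r+d\rceil}$. Call $(x_0,\rho)$ a \emph{window} if $x_0\in T$, $\rho\le1$ and $N:=n\rho^d\ge B\log n$. For a window and a function $e\in\Hk$, define
\begin{gather*}
\Omega(x)=\omega\Big(\frac{x-x_0}\rho\Big)^2,\qquad m(x)=\Big(1+\frac{|x-x_0|}\rho\Big)^p,\qquad \Mx=\sup_X\frac{|e|}m,\\
u(w)=\omega(w)\,e(x_0+\rho w),\qquad \En=\|u\|_{H^r((X-x_0)/\rho)}.
\end{gather*}
The rescaled domain is $\R^d$ or a cube of side at least one, so its Sobolev embedding and interpolation constants are uniform. With $\alpha'=(\alpha\wedge1)/2$,
\begin{equation}\label{eq:basic}
\|u\|_{C^{\alpha'}}\le C\En,\qquad\|u\|_{L_2}\le C\Mx,\qquad\sum_i\Omega(z_i)m(z_i)^2\le CN.
\end{equation}
The last bound follows by applying (D) to cubes of side $\rho$.

Fix $\chi_0\in C_c^\infty(\R^d)$ equal to one on $T$. Fix also a real Schwartz kernel $\varphi$ of integral one whose Fourier transform is compactly supported and constant near zero. Put $\varphi_\rho=\rho^{-d}\varphi(\cdot/\rho)$. A \emph{comparison function} is a function of the form
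\[
h=t_1\chi_0+\varphi_\rho*g_1,\qquad |t_1|+\|g_1\|_{C^\beta(\R^d)}\le C,
\]
with $g_1$ compactly supported. We use the standard bound $\|\varphi_\rho*g_1-g_1\|_\infty\le C\rho^\beta$.

\section{Proof}

\subsection{Proof for Theorem \ref{thm:main}}

Let $\bar g(x)=E_\mu g(x)$ and $U_i=L(y_i,\cdot)+V$. We use four lemmas, valid for large $n$ and proved in Section~\ref{app:lemmas}. The first two hold for every value of the responses.

\begin{lemma}[draws stay near the mean]\label{lem:fluct}
We have $\bar g\in\Hk$. There is a constant $C_0$ such that $\delta=C_0\delta_n$ satisfies $\mu(\|g-\bar g\|_T>\delta)\le1/n$.
\end{lemma}

\begin{lemma}[variational inequality for the mean]\label{lem:vi}
Let $h\in\Hk$ satisfy $h(z)+[-\delta,\delta]\subset I$ for all $z\in T$. Put $e=\bar g-h$ and
\[
J_i=\inf_{|s|\le\delta}\big\{U_i(h(z_i)+s+e(z_i))-U_i(h(z_i)+s)\big\}.
\]
If $\Omega:X\to[0,1]$ has bounded derivatives of all orders and $0<\eta\le1$, then
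\[
\langle\bar g,\Omega e\rangle_\HH+\sum_i\Omega(z_i)J_i\le\eta\|\Omega e\|_\HH^2+3/\eta.
\]
\end{lemma}

\begin{lemma}[local energy]\label{lem:energy}
For every window, every $e\in\Hk$ and every comparison function $h$,
\begin{gather*}
\langle e,\Omega e\rangle_k\ge\rho^{d-2r}(c\En^2-C\Mx^2),\\
\|\Omega e\|_k^2\le C\rho^{d-2r}\En^2,\qquad
|\langle h,\Omega e\rangle_k|\le C\rho^{d-2r+\beta}\En.
\end{gather*}
\end{lemma}

\begin{lemma}[local noise]\label{lem:noise}
Let $\zeta_i=\partial_tL(y_i,g_0(z_i))-\lambda(z_i)$. With probability at least $1-1/n$, we have $\sum_iy_i^2\le Cn$ and, for all windows and all $e\in\Hk$,
\[
\Big|\sum_i\zeta_i\Omega(z_i)e(z_i)\Big|\le C(N\log n)^{1/2}\En.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Work on the event of Lemma~\ref{lem:noise}. We treat the three bounds together, replacing $\beta$ by $\beta\wedge1$ for \eqref{I}. Put
\[
(g_\circ,\epsilon)=\begin{cases}(g_0,\ \epsilon_n(\beta))&\text{for \eqref{I} and \eqref{III}},\\ (g^*,\ \epsilon_n(\beta)+\Delta_n(T_1))&\text{for \eqref{II}}.\end{cases}
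\]
Extend $g_\circ$ continuously to $X$ with the same bound. By Lemma~\ref{lem:fluct} it suffices to prove $\|\bar g-g_\circ\|_{T_0}\le K'\epsilon$ for some constant $K'$. Suppose that this fails.

We will choose a large constant $K$, then a larger $K'$, and then take $n$ large. Constants $C_K$ may depend on $K$ but not on $K'$. Constants $c,C$ depend on neither. Put $\rho_0=K\ell$.

\medskip\noindent\emph{Step 1: a crude bound.}
Apply Lemma~\ref{lem:vi} with $h=t_0\chi_0$, $\Omega=1$ and $\eta=1/4$. By (F) and strong convexity, $J_i\ge-C(1+y_i^2)$. Also $\langle\bar g,e\rangle_\HH\ge(\|e\|_\HH^2-\|h\|_\HH^2)/2$ and $\|h\|_\HH^2\le Cn$. Hence $\|e\|_\HH^2\le Cn$, and Sobolev embedding gives $\|\bar g\|_X\le C\ell^{-r}$.

\medskip\noindent\emph{Step 2: the worst point.}
Let $x_0\in X$ maximize
\[
|\bar g-g_\circ|(x)\,\{1+\dist(x,T_0)/\rho_0\}^{-p}.
\]
The maximum exceeds $K'\epsilon$. At distance $c_0$ or more from $T_0$, Step 1 bounds this expression by $C_K\ell^{p-r}\le C_K\epsilon$. So $\dist(x_0,T_0)<c_0$ for large $K'$, and in particular $x_0\in T$. With $M=|\bar g-g_\circ|(x_0)$, maximality gives
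\begin{equation}\label{eq:growth}
M>K'\epsilon,\qquad|\bar g-g_\circ|(x)\le M(1+|x-x_0|/\rho_0)^p\quad(x\in X).
\end{equation}

\medskip\noindent\emph{Step 3: a comparison function.}
We construct a slope $D\in[0,C]$ and a comparison function $h$ at the scale
\[
\rho=\rho_0(1+D/M)^{-1/(2r)}.
\]
Since $M\ge\delta_n$, we have $N/\log n\ge c\,\delta_n^{-2+d/(2r)}\to\infty$, so $(x_0,\rho)$ is a window. We require three properties:
\begin{itemize}
\item[(a)] $|h-g_\circ|\le C_K\epsilon m$ on $X$, and $|h-g_0|\le C_K\epsilon m$ on $T$;
\item[(b)] $h(z)+[-\delta,\delta]\subset I$ for $z\in T$;
\item[(c)] for $z\in T$, $|s|\le\delta$ and $t\in\R$,
\[
V(h(z)+s+t)-V(h(z)+s)+\lambda(z)t\ge D(|t|-6\delta)-C_K\epsilon\,m(z)|t|.
\]
\end{itemize}
Where $\dist(x,T_0)>2c_0$, we have $\epsilon m(x)\ge\ell^\beta(c_0/\rho_0)^p\ge1/C_K$. At such points every bounded quantity is at most $C_K\epsilon m$. In particular, in case \eqref{II}, \eqref{eq:kkt} gives
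\begin{equation}\label{eq:caseII}
|g_0-g^*|+|\lambda|\le C_K\epsilon m\quad\text{on }T.
\end{equation}

\begin{itemize}
\item \emph{Case \eqref{I}, and case \eqref{III} with $g^*$ constant.} By \eqref{eq:lip},
\begin{equation}\label{eq:flat}
|g_0-g_0(x_0)|+|\lambda-\lambda(x_0)|\le C_K\epsilon m\quad\text{on }T.
\end{equation}
The convex function $U(t)=V(t)+\lambda(x_0)t$ is minimized at $t_\circ=g_0(x_0)$. Put
\[
D=\min_\pm\frac{U(t_\circ\pm2\delta)-U(t_\circ)}{2\delta},\qquad h=(t_\circ\pm\delta)\chi_0,
\]
where $h$ uses the minimizing sign. By \eqref{eq:kkt}, (F) and monotonicity of $\partial V$, the function $U$ is $C$-Lipschitz on the convex hull of $t_\circ$ and $[t_0-1/B,t_0+1/B]$. This hull contains one of $t_\circ\pm2\delta$. Hence $D\le C$, and (b) holds. Convexity gives, on $T$,
\[
U(h+s)-U(t_\circ)\le2D\delta,\qquad U(h+s+t)-U(t_\circ)\ge D(|t|-4\delta).
\]
Together with \eqref{eq:flat}, this proves (a) and (c).

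\item \emph{Case \eqref{II}.} Write $\Delta=\Delta_n(T_1)$, and let $[\bar t-b_1,\bar t+b_1]$ be the convex hull of $g^*(T_1)$. Put $\kappa=C\rho_0^\beta+2\delta+\Delta$ with $C$ large, so that $\kappa\le C_K\epsilon$. If $b_1\le\kappa$, then \eqref{eq:flat} holds by \eqref{eq:lip}. The previous construction and \eqref{eq:caseII} then give (a)--(c).

If $b_1>\kappa$, extend $g^*$ to $C^\beta(\R^d)$. Choose a smooth $0\le\chi_1\le1$ equal to one within distance $2c_0$ of $T_0$ and to zero beyond distance $3c_0$. Take
\[
D=0,\qquad h=\bar t\chi_0+(1-\kappa/b_1)\,\varphi_\rho*\{\chi_1(g^*-\bar t)\}.
\]
Property (a) follows from the approximation bound and \eqref{eq:caseII}. On $T$ we have $|h+s-\bar t|<b_1-\Delta$ for $|s|\le\delta$. Thus $h+s$ lies strictly between the values of $g_0$ at a minimizer and a maximizer of $g^*$ on $T_1$. At these two values, \eqref{eq:kkt} provides subgradients of $V$ of size at most $C\Delta$. So $V$ is finite at $h+s$ and has a subgradient of size at most $C\Delta$ there. This gives (b) and, with \eqref{eq:caseII}, gives (c).

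\item \emph{Case \eqref{III} with $V'$ Lipschitz.} Take $D=0$ and $h=\varphi_\rho*g_1$, where $g_1$ is a compactly supported $C^\beta$ extension of $g_0$. On $T$ we have $|h+s-g_0|\le C_K\epsilon\to0$, and hence $|V'(h+s)+\lambda|\le C_K\epsilon$. Properties (a)--(c) follow.
\end{itemize}

\noindent\emph{Step 4: the local inequality.}
Put $e=\bar g-h$. For large $K'$, \eqref{eq:growth} and (a) give $|e(x_0)|\ge M/2$ and $\Mx\le2M$. Let a subscript $i$ on a function denote its value at $z_i$. On $I$ the loss is strongly convex with Lipschitz derivative, and $\partial_tL(y_i,g_0(z_i))=\lambda_i+\zeta_i$. Therefore (a)--(c) imply
\[
J_i\ge ce_i^2+D|e_i|+\zeta_ie_i-6D\delta-C_K\epsilon Mm_i^2.
\]
Set $a=(\ell/\rho)^{2r}=K^{-2r}(1+D/M)$, so that $n\ell^{2r}\rho^{d-2r}=Na$. Apply Lemma~\ref{lem:vi} with $\bar g=e+h$. Insert Lemmas \ref{lem:energy} and \ref{lem:noise} and \eqref{eq:basic}, and divide by $N$. For a small fixed $\eta$ we obtain
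\begin{multline*}
ca\En^2+\frac1N\sum_i\Omega_i(ce_i^2+D|e_i|)\\
\le CaM^2+Ca\rho^\beta\En+C\Big(\frac{\log n}N\Big)^{1/2}\En+\frac CN+C_K\epsilon(M+D).
\end{multline*}
The error terms satisfy
\[
\rho^\beta\le C_K\epsilon,\qquad \frac{\log n}{Na}=\delta_n^2\Big(\frac\rho\ell\Big)^{2r-d}\le C_K\epsilon^2,\qquad\epsilon^2\le\epsilon(M+D)\le\frac{K^{2r}}{K'}\,aM^2.
\]
Absorb the terms linear in $\En$ by Young's inequality, and take $K'$ large. This gives
\begin{equation}\label{eq:final}
a\En^2+\frac1N\sum_i\Omega_i(e_i^2+D|e_i|)\le C_1aM^2,
\end{equation}
where $C_1$ does not depend on $K$.

\medskip\noindent\emph{Step 5: conclusion.}
By \eqref{eq:final}, $\En\le C_1^{1/2}M$. Since $|u(0)|\ge M/2$, the H\"older bound in \eqref{eq:basic} gives $|e|\ge M/4$ and $\Omega\ge c$ on a cube in $T$ of side $c\rho$ containing $x_0$. By (D) this cube contains at least $cN$ inputs. The left side of \eqref{eq:final} is therefore at least
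\[
c_1(M^2+DM)=c_1K^{2r}aM^2,
\]
with $c_1$ independent of $K$. Choosing $K^{2r}>C_1/c_1$ gives a contradiction.
\end{proof}

\subsection{Proof for Corollaries \ref{cor:iff} and \ref{cor:probit}}

\begin{proof}
For $\beta\le1$, bound \eqref{I} gives $\big|\,\|g-g^*\|_{T_0}-\Delta_n(T_0)\big|\le C\epsilon_n^*$. This proves Corollary~\ref{cor:iff}(a). For (b), bound \eqref{II} gives an error of at most $C(\epsilon_n^*+\Delta_n^J)$. At a constant truth attaining $\Delta_n^J$, bound \eqref{III} gives an error of at least $\Delta_n^J-C\epsilon_n^*$.

The threshold in Corollary~\ref{cor:probit} follows from (b) with $J=[0,B]$, from \eqref{eq:probit}, and from $\log(1/\epsilon_n^*)\asymp\log n$. For $\nu_n=1$, the map $\pi$ is the smooth inverse of the Lipschitz map $t\mapsto t+\sigma^2V'(t)$. So \eqref{III} applies after enlarging $B$. Its limit $g_0$ does not depend on $n$ and exceeds $g^*$ everywhere. Applying $\pi^{-1}$ proves the last claim.
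\end{proof}

\subsection{Proof for Lemmas \ref{lem:fluct}--\ref{lem:noise}}\label{app:lemmas}

We use the following theorem of Harg\'e (2004). Suppose that a probability measure $\mu'$ on $\R^j$ has a log-concave density with respect to a Gaussian measure $\Gamma'$. Then, for every convex function $G$,
\begin{equation}\label{eq:harge}
E_{\mu'}G(x-E_{\mu'}x)\le E_{\Gamma'}G(x-E_{\Gamma'}x).
\end{equation}
Our posterior has a log-concave density with respect to $\Gamma$. For small $c$ it also has one with respect to the centred Gaussian law $\Gamma_1\propto\exp\{-c\sum_ig(z_i)^2/2\}\,\Gamma$.

If $S$ is finite, these densities depend on finitely many coordinates. So \eqref{eq:harge} applies to any finite family of measurable linear functionals of $g$. For general $S$, take finite sets increasing to a dense subset of $S$ and use dominated convergence. Suprema over $T$ are then reached by monotone convergence.

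\begin{proof}[Proof of Lemma \ref{lem:fluct}]
For $v\in\Hk$, let $W_v(g)$ be the associated measurable linear functional, which is $N(0,\|v\|_\HH^2)$ under $\Gamma$. The normalizing constant of $\mu$ is positive by (F), so $d\mu/d\Gamma$ is bounded. Hence $v\mapsto E_\mu W_v$ is a bounded linear functional. Taking $v$ to be a kernel section identifies its representer as $\bar g$. Thus $\bar g\in\Hk$ and $E_\mu W_v=\langle\bar g,v\rangle_\HH$.

The squared Cameron--Martin norm of $\Gamma_1$ is $\|v\|_*^2=\|v\|_\HH^2+c\sum_iv(z_i)^2$. Take a cube $Q\subset T$ of side $\ell$, and let $\tilde v$ be $v|_Q$ rescaled to the unit cube. Its Sobolev seminorm of order $r$ is at most $C\ell^{r-d/2}\|v\|_k$. Hence
\[
\|\tilde v\|_{C^{\alpha'}}\le C(n\ell^d)^{-1/2}\|v\|_*+C\|\tilde v\|_\infty.
\]
Averaging over the inputs in subcubes of side $\eta\ell$ and using (D) gives
\[
\|\tilde v\|_\infty\le C\eta^{\alpha'}\|\tilde v\|_{C^{\alpha'}}+C(n\eta^d\ell^d)^{-1/2}\|v\|_*.
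\]
For small fixed $\eta$, these combine to give $\|\tilde v\|_{C^{\alpha'}}\le C(n\ell^d)^{-1/2}\|v\|_*$.

Under $\Gamma_1$, the process $(n\ell^d)^{1/2}g$ therefore has bounded variance on $Q$. Its increments there have standard deviation at most $C(|x-x'|/\ell)^{\alpha'}$. Apply Dudley's bound and Gaussian concentration on each of at most $Cn$ cubes covering $T$. For $s\ge1$ this gives
\[
E_{\Gamma_1}\exp\{s(n\ell^d)^{1/2}\|g\|_T\}\le Cn\exp(Cs^2).
\]
By \eqref{eq:harge}, the same bound holds for $g-\bar g$ under $\mu$. Markov's inequality with $s=\sqrt{\log n}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:vi}]
Write $d\mu/d\Gamma\propto\exp(-F)$, where $F(g)=\sum_iU_i(g(z_i))$ if $g(S)\subset\bar I$ and $F(g)=\infty$ otherwise. Put $v=\eta\Omega e$. The Cameron--Martin formula gives
\[
1\ge E_\mu\exp\{F(g)-F(g-v)+W_v(g)-\|v\|_\HH^2/2\}.
\]
By \eqref{eq:harge}, $W_v$ has posterior variance at most $\|v\|_\HH^2$. Chebyshev's inequality and Lemma~\ref{lem:fluct} show that, with posterior probability at least $1/2$,
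\[
F(g)<\infty,\qquad\|g-\bar g\|_T\le\delta,\qquad W_v(g)\ge\langle\bar g,v\rangle_\HH-2\|v\|_\HH.
\]
For such $g$, use \eqref{eq:convex} with weight $\eta\Omega$. It shows that $(g-v)(S)\subset\bar I$. By convexity of each $U_i$, it also gives $F(g)-F(g-v)\ge\eta\sum_i\Omega(z_i)J_i$. Therefore
\[
\langle\bar g,v\rangle_\HH+\eta\sum_i\Omega(z_i)J_i\le\tfrac12\|v\|_\HH^2+2\|v\|_\HH+\log2\le\|v\|_\HH^2+3.
\]
Divide by $\eta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:energy}]
Let $P=1/\omega$, which is a polynomial. In the variable $w=(x-x_0)/\rho$, the functions $e$ and $\Omega e$ become $Pu$ and $\omega u$. Multiplication by $\omega$ is bounded on $H^r$, so the second inequality follows by scaling. We will also use the interpolation inequality
\begin{equation}\label{eq:interp}
\|u\|_{H^{r-1}}\le\eta\En+C_\eta\Mx\qquad(\eta>0).
\end{equation}

\begin{itemize}
\item \emph{Case (K1).} By density we may take $e$ to be a Schwartz function. With $q_\rho(\theta)=\rho^{2r}q(\theta/\rho)$,
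\[
\rho^{2r-d}\langle e,\Omega e\rangle_k=\int\{\Op(q_\rho)(Pu)\}\,\omega u,\qquad|\partial^\gamma q_\rho(\theta)|\le C_\gamma(\rho+|\theta|)^{2r-|\gamma|}.
\]
Split $q_\rho=q_1+q_2$, where $q_2$ is $q_\rho$ times a fixed smooth cutoff with values in $[0,1]$, compact support, and value one on the unit ball.

Decompose $q_2$ into dyadic pieces at frequencies $2^{-j}$, ending with one piece on $|\theta|\le C\rho$. The kernel of the $j$th piece has absolute integral at most $C2^{-j(2r-p)}$ against $(1+|w|)^p$. Since $p<2r$, these bounds are summable. Thus $|\Op(q_2)(Pu)|\le C\Mx(1+|w|)^p$, and $q_2$ contributes at most $C\Mx^2$ in absolute value.

Uniformly in $\rho$, we have $|\partial^\gamma q_1|\le C_\gamma(1+|\theta|)^{2r-|\gamma|}$ and $q_1\ge c(1+|\theta|)^{2r}-C$. Since $P$ is a polynomial, Leibniz's formula is a finite sum:
\[
\Op(q_1)(Pu)=\sum_\gamma\frac{(-\mathrm i)^{|\gamma|}}{\gamma!}\,\partial^\gamma P\cdot\Op(\partial^\gamma q_1)u.
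\]
Pair this with $\omega u$. The term $\gamma=0$ is at least $c\En^2-C\Mx^2$. Every other term is at most $C\En\|u\|_{H^{r-1}}$ in absolute value. Indeed, $\Op(\partial^\gamma q_1)$ maps $H^{r-1}$ boundedly to $H^{-r}$, and $\omega\,\partial^\gamma P$ is a bounded multiplier of $H^r$. Now \eqref{eq:interp} gives the first inequality.

For the third, a Littlewood--Paley decomposition gives
\[
\|\Op(q)h\|_\infty\le C\sum_{1\le2^j\le C/\rho}2^{j(2r-\beta)}\le C\rho^{\beta-2r}.
\]
Combine this with $\|\Omega e\|_{L_1}=\rho^d\|\omega u\|_{L_1}\le C\rho^d\En$.

\item \emph{Case (K2).} All products $\partial^\gamma P\,\partial^{\gamma'}\omega$ are bounded. By Leibniz's rule, $\rho^{2r-d}\langle e,\Omega e\rangle_k$ equals $c\sum_{|\gamma|=r}\|\partial^\gamma u\|_{L_2}^2$ plus terms bounded by $C\En\|u\|_{H^{r-1}}$. If $d=1$ there are also endpoint terms, bounded by $C\|u\|_{C^{r-1}}^2$. In one dimension \eqref{eq:interp} holds for the $C^{r-1}$ norm as well. The first inequality follows.

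For $|\gamma|\le r$ we have $\|\partial^\gamma h\|_\infty\le C\rho^{\beta-r}$ and $\|\partial^\gamma(\Omega e)\|_{L_1(T)}\le C\rho^{d-r}\En$. If $d=1$, the endpoint derivatives of $\Omega e$ of order below $r$ are at most $C\rho^{1-r}\En$. These bounds give the third inequality.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
The bound on $\sum_iy_i^2$ is trivial in classification. In regression it fails with exponentially small probability, by a chi-square tail bound.

The $\zeta_i$ are independent and centred. They are Gaussian with variance $\sigma^{-2}$ in regression and uniformly bounded in classification. Fix a window and put $w_i=(z_i-x_0)/\rho$. Let $Z$ be the norm of the functional $u\mapsto\sum_i\zeta_i\omega(w_i)u(w_i)$ on the Hilbert space $H^r$. Point evaluations have bounded norm, so
\[
EZ^2\le C\sum_i\Omega(z_i)\le CN.
\]
Gaussian concentration in regression, and the bounded differences inequality in classification, give $Z\le C(N\log n)^{1/2}$ with probability at least $1-n^{-3}$.

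Take a union bound over the $O(n)$ windows $(x',\rho')$ with $\rho'$ dyadic and $x'\in\rho'\mathbb Z^d$. For any other window, choose one of these with $\rho\le\rho'<2\rho$ and $|x'-x_0|\le\sqrt d\,\rho'$. The affine change between the two rescaled variables is uniformly bounded on $H^r$, and so is multiplication by the ratio of the two weights. The bound therefore holds for all windows.
\end{proof}

\end{document}
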